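# Sharp constants for solution uniqueness in over-parameterized matrix sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geyer, Kyrillidis and Kalev showed that $O(nr)$ Wishart measurements, each with $p>n+1$ degrees of freedom, determine every rank-$r$ positive semi-definite (PSD) matrix among all $n\times n$ PSD matrices. We find the exact number when $r=o(n)$. It is $\alpha_*nr$ to leading order, with an explicit $\alpha_*\approx7.014$. The same holds for every $p\ge1$ with $pr\gg\log n$, which includes rank-one measurements. Above the threshold, we prove an error bound for all pairs of PSD matrices, with optimal constants for both noise and departure from low rank. For non-Gaussian entries the threshold depends on the fourth moment $\kappa$. We determine it for $\kappa\ge2.5$, where it is unchanged, and for $1<\kappa\le1.61$, where it follows a second explicit formula.

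## 1 Introduction

Gradient descent over a square factor $U\in\mathbb R^{n\times n}$ can recover a low-rank matrix $X^\star=UU^\top$ from few linear measurements. This is often attributed to implicit regularization [1, 2]. Geyer, Kyrillidis and Kalev [3] offer another explanation. For Wishart sensing matrices, only one PSD matrix fits the data, so the algorithm has no choice to make. Their argument uses a restricted isometry property and gives an unspecified constant times $nr$ measurements. They leave open necessary conditions and less restrictive sensing maps.

We determine when this explanation holds for all ground truths at once. Theorem 1 gives the threshold and the optimal stability constants for Wishart matrices, including singular ones. Theorem 2 treats non-Gaussian entries. It shows that a small fourth moment raises the threshold, because matrices concentrated near a few coordinates become the hardest to identify.

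**Notation.** $\mathbb S^n$ is the space of real symmetric matrices, and $X=X_+-X_-$ is the decomposition into positive and negative parts. The spectral, Frobenius and nuclear norms are $\|X\|$, $\|X\|_F$ and $\|X\|_*$. We write $\|X\|_{>r}$ for the sum of all but the $r$ largest singular values, and $\operatorname{sym}M=(M+M^\top)/2$. A *frame* is a matrix with orthonormal columns. Throughout,
$$n\to\infty,\qquad 1\le r=o(n),\qquad N=nr,\qquad m/N\to\alpha\in(0,\infty).$$
"W.h.p." means with probability tending to one. Constants $c,C$ do not depend on $n,r,p$.

### 1.1 Related work

**Uniqueness from positivity.** Singleton feasible sets were studied in [4, 5, 6]. Kabanava, Kueng, Rauhut and Terstiege [7, Theorem 4] proved an inequality of the form (3) below for complex Gaussian rank-one measurements, with unspecified constants. Recent work treats heavy tails [8] and optimal condition numbers [9]. The condition $\kappa>1$ appears in [10].

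**Thresholds.** Abbasi, Salehi and Hassibi [11] report a transition at $3nr$ for one fixed matrix. For all matrices at once, Oymak and Hassibi [12] give sufficient conditions under Gaussian measurements, using Gaussian widths. In our problem that method gives $8nr$.

**Techniques.** We use Gordon's inequality [13] with exponential moments, following Stojnic [14]. Our converse is inspired by Subag's second moment computation for critical points of spin glasses [15]. The replacement argument follows Montanari and Saeed [16] and Bandeira and Maillard [17]. Conditioning on a few large eigenvalues was used for ellipsoid fitting by Misiakiewicz and Wen [18].

## 2 Nonnegativity and neighborliness: the vector analog

Suppose the row span of $A$ contains a positive vector. Then nonnegativity alone can identify a sparse $x^\star\ge0$ from $Ax^\star$ [19]. Identifying all sparse vectors at once is a neighborliness property of a polytope, studied for random $A$ by Donoho and Tanner [20]. That polytope has finitely many faces to count. The rank-$r$ faces of the PSD cone form a continuum, so we will instead compute the smallest measurement norm of a rank-$r$ projection.

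## 3 The matrix sensing problem: sharp constants

Let $(\mathcal AX)_i=\langle A_i,X\rangle$ for $i\le m$, where $A_i=Z_i^\top Z_i$. The matrices $Z_i\in\mathbb R^{p\times n}$ have i.i.d. entries with mean $0$, variance $1$ and fourth moment $\kappa$. We consider two settings.

- **(W)** The entries are Gaussian, so $\kappa=3$, and $pr\to\infty$.
- **(S)** The entries have a fixed sub-Gaussian law with $\kappa>1$, and $p\ge n$.

**The constants.** Define
$$\Psi_\alpha(u,v)=\alpha\log\frac1{1-u}-\log\frac{1+v}{1-v},\qquad \omega(\alpha)^2=\sup_{0<u<v<1}\frac{v-u}{2uv}\,\Psi_\alpha(u,v),$$
$$f_\alpha(x)=\alpha\log\frac{1+x}2-2\log x-x+\frac1x,\qquad \alpha_*=\min_{x>1}\frac{x-1/x+2\log x}{\log\frac{1+x}2}.$$
The function $\omega^2$ is convex and nondecreasing, and $0\le2\omega^2\le\alpha$. Differentiation gives
$$\min_z\,[v(z-w)^2-uz^2]=-\frac{w^2uv}{v-u}\qquad(u<v),\tag{1}$$
$$\max_{u<v<1}\Big[\Psi_\alpha(u,v)-\frac{2uv}{v-u}\Big]=f_\alpha\Big(\frac{1+u}{1-u}\Big)\qquad(0<u<1\text{ fixed}),\tag{2}$$
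with the maximum at $v=2u/(1+u^2)$. Hence $\omega(\alpha)>1$ exactly when $\alpha>\alpha_*$, and $\omega(\alpha_*)=1$.

We have $f_\alpha'(x)=(\alpha-g(x))/(1+x)$, where $g(x)=(1+x)^3/x^2$ decreases on $(1,2)$ and then increases. The ratio defining $\alpha_*$ tends to $8$ at $1$, diverges at infinity, and is below $g(3)=64/9$ at $3$. So its minimizer satisfies $g(x_*)=\alpha_*$ and $2<x_*<3$. Numerically, $x_*\approx2.83$ and $\alpha_*\approx7.014$.

Finally, consider the equation
$$(3-\kappa)(1-b)(1+b)^3=2.$$
Let $\kappa_*\approx1.75$ be the value of $\kappa$ at $b=1/x_*$. For $1<\kappa<\kappa_*$, let $b\in(0,1/x_*)$ be the unique root and set $\alpha_\kappa=(1+b)^3/b=g(1/b)$. For $\kappa\ge\kappa_*$, set $\alpha_\kappa=\alpha_*$.

**Theorem 1.** *Assume (W), and write $\omega=\omega(\alpha)$.*

*(i) Let $\alpha>\alpha_*$ and $\varepsilon>0$. W.h.p., all $X,X^\star\succeq0$ satisfy*
$$\|X-X^\star\|_F\le\frac{1+\varepsilon}{\omega-1}\left(\frac{2\|X^\star\|_{>r}}{\sqrt r}+\frac{\|\mathcal A(X-X^\star)\|_2}{2\sqrt{pnr}}\right).\tag{3}$$
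*In particular, $\{X\succeq0:\mathcal AX=\mathcal AX^\star\}=\{X^\star\}$ for every PSD $X^\star$ of rank at most $r$.*

*(ii) Both constants $2/(\omega-1)$ and $1/(2(\omega-1))$ are optimal. If either is replaced by a smaller number, then w.h.p. the inequality fails for some pair, however large the other constant is.*

*(iii) Let $\alpha<\alpha_*$ and $pr/\log n\to\infty$. W.h.p., some rank-$r$ projection has the same measurements as a positive definite matrix.*

The ensemble of [3], with $p>n+1$, satisfies all the conditions on $p$.

**Theorem 2.** *Assume (S).*

*(i) If $\alpha<\alpha_\kappa$, the conclusion of Theorem 1(iii) holds.*

*(ii) If $\alpha>\max(8,\alpha_\kappa)$, or if $\kappa\ge5/2$ and $\alpha>\alpha_*$, then w.h.p. every PSD matrix of rank at most $r$ is the only PSD matrix with its measurements.*

Now $\alpha_\kappa\ge8$ when $b\le\sqrt5-2$, that is, when $\kappa\le1.613\ldots$ So $\alpha_\kappa$ is the exact threshold in this range and for $\kappa\ge5/2$. For example, $\kappa=3/2$ gives about $9.35\,nr$.

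**Reduction to Gaussian measurements.** Put $W_i=(A_i-pI_n)/\sqrt{2p}$, with associated map $\mathcal W$. Then
$$\mathcal AX=\sqrt{2p}\,\mathcal WX+p\operatorname{tr}(X)\mathbf 1.$$
Since $mp/n\to\infty$, we have $\|\frac1{mp}\sum_i A_i-I_n\|\to0$ in probability. Thus w.h.p., for all $X$,
$$|\operatorname{tr}X|\le\frac{\|\mathcal AX\|_2}{p\sqrt m}+o(1)\|X\|_*.\tag{4}$$

Let $\nu=(\kappa-1)/2$, and let $\mathcal S$ multiply the diagonal of a matrix by $\sqrt\nu$. Then $\mathbb E\langle W_i,X\rangle^2=\|\mathcal SX\|_F^2$. In setting (W), $\mathcal S$ is the identity. Let $\mathcal G:\mathbb S^n\to\mathbb R^m$ be a standard Gaussian linear map. The Hanson–Wright inequality [21] gives
$$\mathbb P(|\langle W_i,X\rangle|>s)\le2\exp\big(-c\min\{s^2/\|X\|_F^2,\ s\sqrt p/\|X\|\}\big).\tag{5}$$
Matrices of rank at most $K$ in the Frobenius unit ball have $\delta$-nets of size $(C/\delta)^{3nK}$ [22].

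**Lemma 1.** *Let $\mathcal B$ be $\mathcal W$ or $\mathcal{GS}$. W.h.p.,*
$$\tfrac1m\|\mathcal BX\|_1\le C\big(\|X\|_F+\|X\|_*/\sqrt r\big)\quad\text{for all }X.\tag{6}$$
*Given $C_0,\delta>0$, there is $L$ such that (6) implies the following. If $\|X\|_F=1$ and $\|X\|_*\le C_0\sqrt r$, there is $X'$ with $\|X'\|_F=1$, $\operatorname{rank}X'\le Lr$, $\operatorname{rank}X'_+\le\operatorname{rank}X_+$, and*
$$\|X-X'\|_F\le\delta,\qquad|\operatorname{tr}(X_\pm-X'_\pm)|\le\delta\sqrt r,\qquad\tfrac1m\|\mathcal B(X-X')\|_1\le\delta.$$

*Proof.* For rank at most $r$, (6) follows from (5), Bernstein's inequality and a net. In general, split the spectrum into blocks of $r$ eigenvalues of decreasing magnitude.

For the second claim we use Maurey's empirical method. Replace $X_\pm$ by the average of $k$ independent copies of $\zeta\zeta^\top$, with $\zeta\sim\mathcal N(0,X_\pm)$. Moments of Gaussian quadratic forms are equivalent, so the expected error in row $i$ is at most $Ck^{-1/2}\mathbb E|\zeta^\top B_i\zeta|$. By (6), the average over $i$ is at most $C\operatorname{tr}X_\pm/\sqrt k$. The expected errors in trace and Frobenius norm obey the same bound. Take $k$ to be a large multiple of $r$, choose a good realization, and normalize. ∎

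**Lemma 2.** *Let $\ell$ be bounded and Lipschitz, and let $\xi\in\mathbb R^m$. Let $\mathcal X$ be a deterministic set of matrices of rank $O(r)$, Frobenius norm $O(1)$ and spectral norm $o(\sqrt p)$. Put*
$$\Phi(\mathcal B)=\inf_{X\in\mathcal X}\tfrac1m\textstyle\sum_i\ell(\xi_i+(\mathcal BX)_i).$$
*For $\varepsilon>0$ and large $n$, there is a number $\varphi$ with the following property for both $\mathcal B=\mathcal W$ and $\mathcal B=\mathcal{GS}$. Outside an event of probability $e^{-cm}$, determined by $(\mathcal BX)_{X\in\mathcal X}$, (6) implies $|\Phi(\mathcal B)-\varphi|\le\varepsilon$. This is uniform in $\xi$ and in sets obeying the same bounds.*

*Proof.* By (6), we may replace $\mathcal X$ by a net of size $e^{Cm}$. The minimum over the net concentrates by bounded differences, so it remains to compare expectations.

With error at most $C/\beta$, replace the minimum by $-\frac1{\beta m}\log\sum_X\exp(-\beta\sum_i\ell(\xi_i+(\mathcal BX)_i))$. Exchange the rows one at a time. Row $i$ enters through $\frac1{\beta m}\mathbb E\log\langle e^{-\beta\ell}\rangle$, where $\langle\cdot\rangle$ is an average over the net with weights independent of that row. Approximate the logarithm uniformly by a polynomial on the compact range of $e^{-\beta\ell}$. It then suffices to have a uniform central limit theorem for $(\langle W_i,X_j\rangle)_{j\le k}$, for each fixed $k$.

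In (S), this vector is a normalized sum of $p\to\infty$ i.i.d. terms with bounded third moments. In (W), every linear combination of its entries is a weighted sum of independent centered $\chi_1^2$ variables, with weights $o(1)$. Lyapunov's theorem applies in both cases. ∎

**A lower bound on Gaussian measurements.** Fix $I\subset[n]$, possibly empty, a diagonal matrix $\Lambda$, and $D\in\mathbb S^n$ supported on $I\times I$. An *orbit* $\mathcal T$ consists of the matrices $D+U\Lambda U^\top$, where $U$ ranges over frames with prescribed rows $U_I$. All its elements have the same Frobenius norm, say $\beta$.

Write $U\Lambda U^\top=U_+\Lambda_+U_+^\top-U_-\Lambda_-U_-^\top$ with $\Lambda_\pm\succ0$. Let $(\gamma_j)$ list the singular values of both matrices $(U_\pm)_{I^c}\Lambda_\pm$. These are also constant on the orbit.

**Lemma 3.** *Let $\xi\in\mathbb R^m$ and $0\le\sigma\le(\beta^2+\|\xi\|_2^2/m)^{1/2}$. Let $\eta,z>0$, $x>1$, and let $J$ be a set of at most $r$ indices. Then*
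$$\mathbb P\Big(\min_{X\in\mathcal T}\|\xi+\mathcal GX\|_2\le\theta\sqrt N\Big)\le Ce^{N\Gamma},$$
$$\Gamma=\eta\theta+\frac{(z-\eta\sigma)^2}2-\frac m{2N}\Big(1+\log\frac{Nz^2}m\Big)+\log x+\frac{\eta^2}{x^2-1}\sum_{j\in J}\gamma_j^2+\eta\sqrt{\frac2r}\sum_{j\notin J}\gamma_j.$$
*If $J=\emptyset$, the term $\log x$ may be omitted.*

*Proof.* Let $M$ be the minimum and put $h=\eta\sqrt N$. Let $g_k\in\mathbb R^k$ and $H\in\mathbb S^n$ be independent standard Gaussians. By Gordon's theorem [13], $M+\beta g_1$ stochastically dominates $\|\xi+\beta g_m\|_2-\max_{\mathcal T}\langle H,X\rangle$. Hence
$$\mathbb Ee^{-hM}\le\mathbb Ee^{-h\|\xi+\beta g_m\|_2}\,\mathsf W(h\mathcal T),\qquad \mathsf W(\mathcal T):=\mathbb E\exp\max_{X\in\mathcal T}\big(\langle H,X\rangle-\tfrac12\|X\|_F^2\big).$$

By Anderson's inequality, the first factor decreases with $\|\xi\|_2$. Replace $\xi$ by an independent $\mathcal N(0,\|\xi\|_2^2I_m/m)$ vector, which is shorter than $\xi$ with probability at least $1/2$. This bounds the factor by $2\mathbb Ee^{-h\sigma\|g_m\|_2}$. In the Gaussian density, use $-s^2/2\le\varrho^2/2-\varrho s$ with $\varrho=z-\eta\sigma$ scaled by $\sqrt N$. Polar integration and Stirling's formula give the second and third terms of $\Gamma$.

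The Wills functional $\mathsf W(\mathcal T)$ is proportional to $\int e^{-\operatorname{dist}(Y,\mathcal T)^2/2}dY$. It is therefore translation invariant, and we may take $D=0$. Put $F_\pm(H)=\exp(h\max_{\mathcal T}\langle H,\pm X_\pm\rangle)$. Then $\nabla F_+\succeq0$ and $\nabla F_-\preceq0$. As in Pitt's association theorem [23], if $H_t$ is a $t$-correlated copy of $H$,
$$\operatorname{Cov}(F_+,F_-)=\int_0^1\mathbb E\langle\nabla F_+(H),\nabla F_-(H_t)\rangle\,dt\le0.$$
So $\mathsf W(h\mathcal T)$ is at most the product of the functionals of the two parts.

For diagonal $\Lambda\succeq0$,
$$\|U\Lambda U^\top-U'\Lambda U'^\top\|_F^2\le2\sum_j\lambda_j^2(1-\langle u_j,u_j'\rangle^2)\le2\|(U-U')\Lambda\|_F^2.$$
Apply Slepian's inequality, after adding an independent scalar Gaussian to equalize the variances. It bounds the functional of each part by that of $\{\sqrt2h\,U_{I^c}\Lambda\}$. These matrices have common right singular vectors. Therefore
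$$\mathsf W(h\mathcal T)\le\prod_j\mathbb Ee^{y_j\|g_n\|_2-y_j^2/2},\qquad y_j=\sqrt2h\gamma_j.$$
For $j\notin J$, Gaussian concentration bounds the factor by $e^{y_j\sqrt n}$. For $j\in J$, use $ys\le y^2/(2a)+as^2/2$ with $a=1-x^{-2}$, which gives $x^n\exp\big(y_j^2/(2(x^2-1))\big)$. Markov's inequality completes the proof. ∎

**Remark 1.** Suppose $\Gamma\le-c_1<0$, with $\eta,z,x$ fixed and $\theta\ge0$ bounded. Suppose also that $\sigma$ remains admissible after deleting any $\delta_0m$ rows. For small $\delta_0$, a union bound gives the conclusion after every such deletion. Put $\ell(s)=\min(s^2,M_0)$, with $M_0\delta_0m\ge\theta^2N$. Then w.h.p.
$$\min_{X\in\mathcal T}\textstyle\sum_i\ell(\xi_i+(\mathcal GX)_i)\ge\theta^2N.$$
Indeed, either more than $\delta_0m$ terms equal $M_0$, or those terms can be deleted. The choice of $\ell$ does not depend on the rank of $\Lambda$.

**Proof of Theorem 1(i).** Fix $0<w<\omega$ and $\varepsilon>0$. For $\|X\|_F=1$, put $\theta(X)=\sqrt2\,(w-\|X\|_{>r}/\sqrt r)_+$. We claim that w.h.p., for all such $X$ and all $s\in\mathbb R$,
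$$\|\mathcal WX+s\mathbf 1\|_2^2\ge(\theta(X)^2-\varepsilon)N.\tag{7}$$
We may assume $\theta(X)>0$, so that $\|X\|_*\le(1+\omega)\sqrt r$. By (6), we may also assume $|s|\le C$.

Choose $0<u<v<1$ with $\Psi_\alpha(u,v)>2w^2uv/(v-u)$. Set
$$x^2=\frac{1+v}{1-v},\qquad z^2=\frac\alpha{1-u},\qquad\eta=v(z-\sqrt2w)>0.$$
Apply Lemma 3 with $I=\emptyset$, $\theta=\theta(X)$, and $\Lambda$ any part of the spectrum of $X$. Let $J$ index the $r$ largest $\gamma_j$. At $\sigma=1$, substitution and (1) give
$$2\Gamma\le uz^2-v(z-\sqrt2w)^2-\Psi_\alpha(u,v)+o(1)\le-c.\tag{8}$$
This remains negative for some fixed $\sigma<1$.

Suppose first that $\operatorname{rank}X\le Lr$, with $L$ fixed. Let $X_h$ be the part of $X$ with eigenvalues larger than $(p/r)^{1/4}$ in magnitude. It has rank at most $\sqrt{r/p}=o(r)$, and $\|X-X_h\|=o(\sqrt p)$. The *type* of $(X,s)$ consists of $X_h$, the remaining eigenvalues, and $s$.

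Within a type, $\xi=\mathcal WX_h+s\mathbf 1$ is independent of the process $\mathcal W(X-X_h)$, because the two involve orthogonal subspaces. The $\xi_i$ are i.i.d., have bounded fourth moments, and satisfy $\mathbb E\xi_i^2\ge\|X_h\|_F^2$. Truncate $\xi_i^2$ and apply Hoeffding's inequality. For small $\delta_0$, it follows that $\sigma$ is admissible after every deletion of $\delta_0m$ rows, with probability $1-e^{-cm}$.

Condition on $\xi$, and apply Remark 1 and Lemma 2. Outside an event of probability $e^{-cm}$, (6) implies
$$\textstyle\sum_i\ell((\mathcal WX)_i+s)\ge(\theta(X)^2-\varepsilon/3)N\tag{9}$$
throughout the type.

Next discretize $s$, the eigenvalues, and the frame of eigenvectors of $X_h$. At any fixed precision this leaves $e^{o(N)}$ types. Nearby frames differ by an orthogonal matrix close to the identity, so each $X$ is close to a member of one of these types. A union bound and (6) give (9), with $2\varepsilon/3$, for all $X$ of rank at most $Lr$. Since $\ell$ does not depend on $L$, Lemma 1 removes the rank restriction. This proves (7).

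Now let $\Delta=X^\star-X$, $T=\|X^\star\|_{>r}$ and $R=\|\mathcal A\Delta\|_2/(2\sqrt{pN})$. Since $\Delta\preceq X^\star$, we have $\|\Delta_+\|_{>r}\le T$. Consequently,
$$\|\Delta\|_{>r}\le T+\operatorname{tr}\Delta_-\le2T+\sqrt r\|\Delta\|_F+|\operatorname{tr}\Delta|.$$
With (4) and $pr\to\infty$, this gives $|\operatorname{tr}\Delta|/\sqrt r=o(1)(R+\|\Delta\|_F+T/\sqrt r)$. Finally, (7) gives $R\ge(w-\sqrt\varepsilon)\|\Delta\|_F-\|\Delta\|_{>r}/\sqrt r$. Taking $w$ close to $\omega$ and $\varepsilon$ small proves (3). ∎

**Projections with small measurements.** All the converse statements rest on the next lemma. Define
$$w_n=\min_P\frac{\|\mathcal{GS}P\|_2}{r\sqrt{2n}},$$
where $P$ ranges over rank-$r$ orthogonal projections.

**Lemma 4.** *If $\alpha\ge\alpha_*$, then $w_n\le\omega(\alpha)+o(1)$ w.h.p. If $\alpha<\alpha_\kappa$, then $w_n\le\sqrt{\alpha/\alpha_\kappa}+o(1)$ w.h.p.*

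*Proof.* The variable $w_n$ is $C/\sqrt N$-Lipschitz in $\mathcal G$. Keeping $m'$ random rows multiplies its expectation by at most $\sqrt{m'/m}$. As $\omega$ is continuous, it suffices to take $m=\lceil\alpha N\rceil$ and prove $\limsup\mathbb Ew_n\le w$ in two cases:

- (a) $\alpha\ge\alpha_*$, $w=\omega(\alpha)$ and $b=1$;
- (b) $\kappa<\kappa_*$, $\alpha=\alpha_\kappa$, $w=1$, and $b$ is the root defining $\alpha_\kappa$.

*Step 1: the matrices to be planted.* Let $E$ be the frame of the first $r$ coordinate vectors. For an $n\times r$ frame $B\perp E$, put $F=\operatorname{range}[E,B]$ and
$$U=\sqrt{1-b^2}\,E+bB,\qquad X=UU^\top-(1-\sqrt\nu)(1-b^2)EE^\top.$$
Then $\|X\|_F^2=r\sigma^2$, where $\sigma^2=1-(1-\nu)(1-b^2)^2=2b/(1+b)$. In case (a), set $V=wX$. In case (b), set
$$V=\frac{(1+b)^2}{2b}X-\sqrt{1-b^2}\,\operatorname{sym}(EB^\top)-bBB^\top.$$
In both cases $\langle V,X\rangle=wr$, and the columns of $XU-U$ and $VU-wU$ lie in the range of $E$. Direct calculation shows that
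$$d:=\alpha\log\sigma^2-2\log b+2(\|V\|_F^2/r-w^2)$$
equals $0$ in case (a) and $-f_\alpha(1/b)$ in case (b).

We claim that, for all $u<1$ and $0<v<1$,
$$\Psi_\alpha(u,v)+2\inf_z\,[v(z-w)^2-uz^2]+d\le0.\tag{10}$$
In case (b), the formula for $f'_\alpha$ gives $f_\alpha(1/b)\ge f_\alpha(x_*)\ge0=f_\alpha(1)$, and so $1/b$ maximizes $f_\alpha$ on $[1,\infty)$. In particular $d\le0$ in both cases. Three ranges remain:

- If $u\ge v$, the infimum is $-\infty$.
- If $0<u<v$, use (1), with the definition of $\omega$ in case (a) and with (2) in case (b).
- If $u\le0$, the left side is at most $-\alpha\log(1+|u|)+2w^2|u|/(1+|u|)$. This is nonpositive because $2w^2\le\alpha$.

*Step 2: the planted law.* View $\mathcal G$ as an element of $\mathbb R^m\otimes\mathbb S^n$. Let $\mathsf T$ be the span of the symmetric matrices supported on $F$ and of all matrices $\operatorname{sym}(\Xi U^\top)$. For a unit vector $y\in\mathbb R^m$, let $\Pi$ be the projection onto $\mathbb R^m\otimes X+y\otimes\mathsf T$, and put $\mu=\sqrt{2n}\,y\otimes V$.

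Fix $0<t<1$. Let $\mathcal L$ be the density of $\mathcal N(\sqrt t\mu,\operatorname{Id}-t\Pi)$ relative to the standard Gaussian, averaged over uniform $y$ and $B$. We condition $B$ on $\|\operatorname{diag}BB^\top\|_2^2\le12r^2/n$, an event of probability at least $1/2$ by Markov's inequality.

Under the planted law,
$$\mathcal GX=\sqrt{2nt}\,wr\,y+\sigma\sqrt{(1-t)r}\,g_m.$$
Suppose we show that $\mathbb E\mathcal L^2=e^{o(N)}$. By Cauchy–Schwarz, the minimum of $\|\mathcal GX\|_2/(r\sqrt{2n})$ over these $B$ is at most $w+C\sqrt{1-t}$ with probability $e^{-o(N)}$. Gaussian concentration bounds its expectation by the same number plus $o(1)$. Moreover, $\mathcal S(UU^\top)-X$ is diagonal with Frobenius norm $o(\sqrt r)$, and $\mathcal G$ has expected norm $O(\sqrt N)$ on diagonal matrices. Letting $t\uparrow1$ then proves the lemma.

*Step 3: two planted copies.* Use primes for an independent copy, and let $K$ be the expected product of the two densities. Removing the conditioning on $B,B'$ costs a factor of at most $4$.

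The planted law is the law of $\mathcal G$ given $\sqrt t\,\Pi\mathcal G+\sqrt{1-t}\,\zeta=\mu$, with $\zeta$ standard Gaussian on the range of $\Pi$. By Bayes' rule, $K$ is the joint density of two such observations divided by the product of their marginals. Completing the square gives, for every $a$ in the range of $\Pi$,
$$K\le\det(\operatorname{Id}-t^2\Pi\Pi'\Pi)^{-1/2}e^{Q},\qquad Q=\tfrac12\|a-\mu\|^2+t\langle a,\mu'\rangle-\tfrac{t^2}2\|\Pi'a\|^2.$$
Here the norms are Euclidean. Taking $a=0$ gives $K\le e^{C_tN}$.

Put
$$\rho=\langle y,y'\rangle,\qquad q=\frac{\langle X,X'\rangle}{r\sigma^2},\qquad A=U^\top U',\qquad S_1=I_r-t^2\rho^2AA^\top.$$
Both projections respect the splitting of $\mathbb R^m$ along $\operatorname{span}(y,y')$. Over that span, they also respect the block decomposition of $\mathbb S^n$ along $F+F'$. The principal cosines between their ranges are therefore:

- $|q|$, repeated $m-2$ times;
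- the singular values of $\rho A$, each repeated $n-3r$ times;
- $O(r^2)$ further values.

So the determinant factor is at most $e^{o(N)}(1-t^2q^2)^{-m/2}\det S_1^{-n/2}$.

Let $U_0$ be the projection of $U$ onto $F'^\perp$, and let $S_0=U_0^\top U_0$. Almost surely, $0\prec S_0\preceq I_r-AA^\top\preceq S_1$. Write the eigenvalues of $S_1^{-1}S_0$ as $(1-v_j)/(1+v_j)$, and let $v\in(0,1)$ be the mean of the $v_j$. For $z\in\mathbb R$, choose
$$\Xi=-2(z-w)U_0(S_0+S_1)^{-1},\quad Y=\operatorname{sym}(\Xi U^\top),\quad a=\sqrt{2n}\Big(y\otimes Y+z\,\frac{y-\rho y'}{1-\rho^2}\otimes X\Big).$$
Since $\Xi\perp F'$ and $y-\rho y'\perp y'$, we have $\langle a,\mu'\rangle=0$ and
$$\frac{\|\Pi'a\|^2}{2n}=\frac{\rho^2}2\|\Xi A\|_F^2+\frac{z^2q^2r\sigma^2}{1-\rho^2},\qquad\frac{\|a-\mu\|^2}{2n}=\|Y+zX-V\|_F^2+\frac{z^2\rho^2r\sigma^2}{1-\rho^2}.$$
Since $\Xi\perp E$, Step 1 gives
$$\langle Y,zX-V\rangle=(z-w)\operatorname{tr}(U^\top\Xi)=-r(1-v)(z-w)^2.$$
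Also,
$$\|Y\|_F^2-\tfrac12t^2\rho^2\|\Xi A\|_F^2=\tfrac12\operatorname{tr}(\Xi S_1\Xi^\top)+\tfrac12\operatorname{tr}\big((U^\top\Xi)^2\big)=r(1-v)(z-w)^2.$$
Define $u$ by $1-u=\sigma^2(1-t^2q^2)/(1-\rho^2)$. Adding the terms gives
$$Q/N=v(z-w)^2-uz^2+\|V\|_F^2/r-w^2.$$
By Jensen's inequality, $\frac1r\log\det(S_1^{-1}S_0)\le-\log\frac{1+v}{1-v}$. Optimize over $z$ and apply (10). Uniformly in the two copies,
$$K\,(1-\rho^2)^{m/2}\det(S_0/b^2)^{n/2}\le e^{o(N)}.$$

*Step 4: averaging.* Use the last bound for $K^{1-\delta}$ and use $K\le e^{C_tN}$ for $K^\delta$, where $\delta=(3r+1)/n\to0$. This gives
$$K\le e^{o(N)}(1-\rho^2)^{-(m-3)/2}\det(S_0/b^2)^{-(n-3r-1)/2}.$$
The last two factors are independent. The density of $\rho$ is at most $\sqrt m\,(1-\rho^2)^{(m-3)/2}$, so the first has mean $O(\sqrt m)$.

The determinant has Wilks' distribution [24]: it is a product of independent $\operatorname{Beta}(\frac{n-2r-i+1}2,\frac r2)$ variables, for $i\le r$. Each contributes a moment of at most $(n/2)^{r/2}/\Gamma(1+r/2)\le(en/r)^{r/2}$, where $\Gamma(\cdot)$ is Euler's function. Since $r^2\log(en/r)=o(N)$, we obtain $\mathbb E\mathcal L^2=e^{o(N)}$. ∎

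**From approximate to exact solutions.** The next lemma removes a small residual.

**Lemma 5.** *There is $c>0$ such that, w.h.p., every $\zeta\in\mathbb R^m$ with $\|\zeta\|_2\le c\sqrt n$ and $\|\zeta\|_\infty\le c\sqrt p$ equals $\mathcal WM$ for some traceless $M$ with $\|M\|\le1/(2n)$.*

*Proof.* Let $Z_i',Z_i''$ be two disjoint blocks of $\lfloor c_0n\rfloor$ columns of $Z_i$, where $c_0>0$ is small. Define
$$R(y)=\frac1{\sqrt{2p}}\sum_iy_iZ_i'^\top Z_i'',\qquad|y|=\max\{\langle y,\zeta\rangle:\|\zeta\|_2\le\sqrt n,\ \|\zeta\|_\infty\le\sqrt p\}.$$
Then $\|y\|_2\le|y|\le\sqrt n\|y\|_2$. Take $M$ supported on the corresponding off-diagonal blocks. By comparing support functions, it suffices to prove
$$\|R(y)\|_*\ge cn|y|\quad\text{for all }y.\tag{11}$$
We treat (W) here and (S) in Section 4.

Condition every block on having Frobenius norm at most $\sqrt{np}$, which holds w.h.p. The resulting law is a symmetric product measure and is strongly log-concave, so Gaussian concentration holds for it [25]. On its support, $\|R(y)\|_*$ is $\sqrt n\|y_\Omega\|_2$-Lipschitz in the blocks indexed by any $\Omega\subset[m]$. Since $m=o(n^2)$, a net gives $\|R(y)\|_*\le Cn^{3/2}\|y\|_2$ for all $y$, w.h.p.

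Let $\zeta$ attain $|y|$. Then $\mathbb E\langle R(y),R(\zeta)\rangle\ge cn^2|y|$. The Gaussian operator norm bound gives
$$\mathbb E\|R(\zeta)\|^2\le C\big(n\|\zeta\|_2^2+n^2\|\zeta\|_\infty^2/p\big)\le Cn^2.$$
Hence $\mathbb E\|R(y)\|_*^2\ge cn^2|y|^2$. The variance is at most $n|y|^2$, so $\mathbb E\|R(y)\|_*\ge cn|y|$.

To make this uniform, let $|y|=1$ and sort its entries by magnitude. Write $y=y^1+y^2+y^3$, cutting after positions $\lceil\sqrt n\rceil$ and $n$. The $n$ largest magnitudes sum to at most $1$. It follows that
$$\|y^1\|_2\le1,\qquad\|y^2\|_2\le n^{-1/4},\qquad\|y^3\|_2\le n^{-1/2}.$$
If the last bound failed, $\zeta=\sqrt n\,y^3/\|y^3\|_2$ would be feasible and would give $|y|>1$.

Reveal the three groups of blocks in order. By symmetry and Jensen's inequality, the conditional mean of $\|R(y^1+\dots+y^j)\|_*$ is at least the previous norm, and at least $\mathbb E\|R(y^j)\|_*$. A deviation of $\varepsilon n$ has probability at most $e^{-cn}$, $e^{-cn^{3/2}}$ and $e^{-cn^2}$ for $j=1,2,3$. Nets of mesh $\varepsilon/\sqrt n$ for the three partial sums have logarithmic sizes $O(\sqrt n\log n)$, $O(n\log n)$ and $O(n\log n+m)$. So union bounds apply. Since some $|y^j|\ge1/3$, taking $\varepsilon$ small proves (11). ∎

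**Proofs of Theorem 1(ii), Theorem 1(iii) and Theorem 2(i).** Fix a large integer $L$, and let $Q$ range over projections of rank $k=Lr$. Since $k=o(n)$, we have $\mathbb E\max_Q\langle H,Q\rangle/k=(1+o(1))\sqrt{2n}$ for a standard Gaussian $H\in\mathbb S^n$. The inequalities of Gordon and Chevet, with concentration, give w.h.p.
$$\min_{\|y\|_2=1}\max_Q\frac{\langle y,\mathcal GQ\rangle}k\ge\sqrt{2n}-C\sqrt{\frac nL},\qquad\max_Q\frac{\|\mathcal GQ\|_2}k\le\sqrt{2n}+C\sqrt{\frac nL}.$$
Inserting $\mathcal S$ changes only a diagonal matrix and costs $O(\sqrt{n/L})$. So for each unit $y$, some $Q$ satisfies $\|\mathcal{GS}Q/k-\sqrt{2n}\,y\|_2\le CL^{-1/4}\sqrt n$. Consider
$$\Delta=r^{-1/2}\big(P+\tau_1Q_1/L-\tau_2Q_2/L\big),\tag{12}$$
with bounded $\tau_1,\tau_2\ge0$. Let $P$ attain $w_n$, and choose $Q_1,Q_2$ to cancel its measurements. Then
$$\|\mathcal{GS}\Delta\|_2\le\sqrt{2N}\,\big(|w_n-\tau_1-\tau_2|+CL^{-1/4}\big).\tag{13}$$

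We now transfer this bound to $\mathcal W$. Let $\mathcal X$ consist of all matrices (12), with $(\tau_1,\tau_2)$ in a fixed compact set. Their spectral norms are $O(r^{-1/2})$. Let $\widehat\Delta\in\mathcal X$ minimize $\sum_i\ell((\mathcal W\Delta)_i)$, where now $\ell(s)=s^2/(1+s^2/M_0)$. Let $\widehat\Delta^{i}$ be a minimizer with row $i$ omitted. Comparing the two minima gives
$$|\langle W_i,\widehat\Delta\rangle|\le|\langle W_i,\widehat\Delta^{i}\rangle|.$$
As $\widehat\Delta^i$ is independent of $W_i$, (5) applies. So the entries of $\mathcal W\widehat\Delta$ have bounded fourth moments. If $pr/\log n\to\infty$, then also $\|\mathcal W\widehat\Delta\|_\infty=o(\sqrt{pr})$ w.h.p.

We have $\ell(s)\le s^2\le\ell(s)+s^4/M_0$. Apply Lemma 2 and let $M_0$ grow slowly. Any bound $\min_{\mathcal X}\|\mathcal{GS}\Delta\|_2\le\theta\sqrt N$ that holds w.h.p. then gives $\|\mathcal W\widehat\Delta\|_2\le(\theta+o(1))\sqrt N$ w.h.p.

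For Theorem 1(ii), Lemma 4 and (8) give $w_n\to\omega$ in probability. Take $\tau_2=1+\tau_1$, so that $\operatorname{tr}\Delta=0$. Let $X^\star$ be the sum of the first two terms of (12), and let $X=X^\star-\Delta\succeq0$. For any $\delta>0$ and large $L$, we obtain
$$\|X-X^\star\|_F\ge1-\delta,\qquad\frac{\|X^\star\|_{>r}}{\sqrt r}\le\tau_1,\qquad\frac{\|\mathcal A(X-X^\star)\|_2}{2\sqrt{pN}}\le|\omega-1-2\tau_1|+\delta.$$
The choices $\tau_1=(\omega-1)/2$ and $\tau_1=0$ show that the two constants are optimal.

For non-uniqueness, Lemma 4 gives $w_n\le1-\varepsilon_0$ w.h.p., for some $\varepsilon_0>0$. Take $\tau_1=0$ and let $\tau_2$ range over $[0,1-\varepsilon_0]$. Then $T:=\operatorname{tr}\widehat\Delta\ge\varepsilon_0\sqrt r$, and (13) yields $\|\mathcal W\widehat\Delta\|_2\le CL^{-1/4}\sqrt N$.

By (5), $\mathcal W(I_n/n)$ has Euclidean norm $o(\sqrt n)$ and entries $o(1)$, w.h.p. For large $L$, Lemma 5 therefore applies to $\zeta=\mathcal W(\widehat\Delta/T-I_n/n)$. The matrix $Y=T(I_n/n+M)$ is positive definite. It has the same trace as $\widehat\Delta$ and the same image under $\mathcal W$. Hence
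$$\mathcal AP=\mathcal A\big(\tau_2Q_2/L+\sqrt r\,Y\big),$$
and the matrix on the right is positive definite. ∎

## 4 Beyond Wishart matrices: the fourth moment

Two steps remain in setting (S).

**Proof of (11).** For small $c_0$, w.h.p. all singular values of all the $Z_i'$ lie in $[\sqrt p/2,2\sqrt p]$ [21]. Condition on these blocks. The Hanson–Wright inequality and a net give $\|R(y)\|_F\ge cn$ for all unit $y$.

Also, $\langle R(y),O\rangle$ is $C\|O\|_F$-sub-Gaussian. Take a net over $y$ and over matrices $O$ of rank at most $\delta n$. It shows that the largest $\lfloor\delta n\rfloor$ singular values of $R(y)$ have Euclidean norm at most $C\sqrt\delta\,n$. For small $\delta$, the remaining singular values are $O(\sqrt n)$ and carry at least half of $\|R(y)\|_F^2$. Thus $\|R(y)\|_*\ge cn^{3/2}\ge cn|y|$. ∎

**Proof of Theorem 2(ii).** If uniqueness fails, some $X\in\ker\mathcal A$ has $\|X\|_F=1$ and $\operatorname{rank}X_+\le r$. By (4), $|\operatorname{tr}X|=o(\sqrt r)$ and $\|X\|_*\le3\sqrt r$. By (6), $\mathcal WX+s\mathbf 1=0$ for some $|s|\le C$.

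Consider unit matrices $X$ with $\operatorname{rank}X_+\le r$, $|\operatorname{tr}X|\le\varepsilon\sqrt r$ and $\operatorname{rank}X\le Lr$. By Lemmas 1 and 2 and a finite grid for $s$, it suffices to prove that w.h.p. they all satisfy
$$\textstyle\sum_i\ell((\mathcal{GS}X)_i+s)\ge cN,$$
where $\varepsilon$, $c$ and the truncated square $\ell$ do not depend on $L$.

Let $I$ index the $\lceil\sqrt N\rceil$ diagonal entries of $X$ that are largest in magnitude. Let $\mathcal S_I$ rescale only these entries. The rest of the diagonal has Euclidean norm at most $\|X\|_*/\sqrt{|I|}=o(1)$, so we may replace $\mathcal S$ by $\mathcal S_I$.

Write $X=U\Lambda U^\top$. Fixing $(I,\Lambda,U_I)$ makes $\mathcal S_IX$ range over an orbit. At any fixed precision, $e^{o(N)}$ orbits suffice. Indeed, $\log\binom n{|I|}$ and $|I|Lr$ are $o(N)$, and $U_{I^c}$ is a frame times $(\operatorname{Id}-U_I^\top U_I)^{1/2}$, which is uniformly continuous in $U_I$. By Lemma 3, Remark 1 and (6), it remains to find $\theta>0$ with $\Gamma\le-c$ on every such orbit.

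Rescale by a bounded factor so that $\|\mathcal S_IX\|_F=1$, and take $\sigma=1$. Put $G=(U_+)_I^\top(U_+)_I$, so that $0\preceq G\preceq\operatorname{Id}$. The diagonals of $X_\pm$ are nonnegative, and
$$\|\operatorname{diag}_IX_+\|_2^2\le\operatorname{tr}(\Lambda_+G\Lambda_+G)\le\operatorname{tr}(\Lambda_+^2G^2).$$
Therefore
$$\operatorname{tr}\Lambda_+^2-(1-\nu)_+\operatorname{tr}(\Lambda_+^2G^2)\le1,\qquad\operatorname{tr}\Lambda_-\le\operatorname{tr}\Lambda_++C\varepsilon\sqrt r.\tag{14}$$

*The case $\kappa\ge5/2$.* Here $1-\nu\le1/4$. Let $J$ index the positive part, and put $\phi=\operatorname{tr}(\Lambda_+^2G)$. By (14), $\operatorname{tr}\Lambda_+^2\le1+\phi/4$. Hence
$$\sum_{j\in J}\gamma_j^2\le1-\tfrac34\phi,\qquad\sum_{j\notin J}\gamma_j\le\sqrt r\,(1+\phi/8+C\varepsilon).$$
Choose $x=x_*$, $\eta=(x-1/x)/\sqrt2$ and $z=(1+x)^2/(\sqrt2x)$. The terms involving $\phi$ contribute $\frac{\sqrt2}8\eta\phi(1-3/x_*)\le0$.

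The remaining bound on $\Gamma$ equals $-\frac12f_{\alpha_*}(x_*)=0$ when $\theta=\varepsilon=0$ and $m/N=\alpha_*$. It strictly decreases in $m/N$ on $[\alpha_*,z^2]$. By discarding rows, we may assume $\alpha<z^2$. So $\Gamma\le-c$ for small $\theta$ and $\varepsilon$.

*The case $\kappa<5/2$.* Take an orthonormal basis with $Ge_j=(1-b_j^2)e_j$ and $b_j\in[0,1]$. Put $l_j=\|\Lambda_+e_j\|_2$. The nuclear norm of a matrix is at most the sum of its row norms, so
$$\sum_j\gamma_j\le\sum_j(1+b_j)l_j+C\varepsilon\sqrt r.$$
By (14) and Cauchy–Schwarz,
$$\frac2r\Big(\sum_j(1+b_j)l_j\Big)^2\le\max_{0\le b\le1}\frac{2(1+b)^2}{1-(1-\nu)(1-b^2)^2}=:\bar\alpha.$$
The derivative of this ratio has the sign of $1-(1-\nu)(1-b)(1+b)^3$. So the maximum is either $8$, at $b=1$, or $(1+b)^3/b$, at a root $b\le1/2$. A root in $[1/x_*,1/2]$ gives at most $\alpha_*<8$. Thus $\bar\alpha=\max(8,\alpha_\kappa)$.

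With $J=\emptyset$ and $z=\sqrt\alpha$, we get
$$\Gamma\le\eta\big(\theta+\sqrt{\bar\alpha}+C\varepsilon-\sqrt\alpha\big)+\eta^2/2+o(1).$$
This is negative for small $\theta$, $\varepsilon$ and $\eta$. ∎

## 5 Conclusion

For Wishart sensing at low rank, positivity alone identifies every ground truth above $\alpha_*nr$ measurements, with the optimal error bound (3). Below that number, some ground truth shares its measurements with full-rank matrices, so recovering it requires explicit or implicit regularization.

Three cases remain open. We do not treat bounded $pr$, which includes phase retrieval, and our proof of exact non-uniqueness needs $pr\gg\log n$. We do not treat rank proportional to $n$. For $1.613\ldots<\kappa<5/2$, we only locate the transition between $\alpha_\kappa nr$ and $8nr$.
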